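# Synchronization Lower Bounds for Parallel Gradient Distribution with Unlimited Local Work

Claude

*Autonomous unpublished manuscript*

**Abstract**

In parallel gradient distribution each of $k$ processors works on its own block of variables for as long as it likes, after which the processors synchronize. We ask how many synchronizations such work can save in the worst case. Our lower bounds let each processor learn and report the entire restriction of the objective to its block, and they allow any randomized synchronization rule. They assume a fixed partition in which two blocks have polynomially large dimension.

For convex functions with $\nu$-Hölder gradient, $0\le\nu\le1$, accuracy $\varepsilon$ requires order $\varepsilon^{-2/(1+3\nu)}$ synchronizations. For nonconvex functions with Lipschitz gradient, an $\varepsilon$-stationary point requires order $\varepsilon^{-2}$. One gradient per synchronization already achieves these orders.

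Local work does provide invariance under linear changes of variables within the blocks. Our main result is that this invariance cannot be combined with the accelerated rate. Let $\kappa$ be the ratio of smoothness to quadratic growth of a convex function in some block diagonal metric. If the metric is given, $O(\sqrt\kappa)$ synchronizations divide the error by a constant. If it is not given, every method needs order $\kappa/\log^3\kappa$. Thus for fixed $k$ plain averaging of block minimizers, which needs $O(k\kappa)$, is optimal up to logarithms. For strongly convex functions we prove the weaker lower bound $\kappa^{3/4}/\log^2\kappa$.

## 1 Introduction

We consider the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is differentiable and the variables are divided into $k\ge2$ blocks, one for each processor. In Mangasarian's parallel gradient distribution (PGD) [13], each processor decreases $f$ over its own block while the other blocks are frozen. A synchronization step then averages the resulting points, selects the best one, or searches their affine hull.

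A distinctive feature of the scheme is that a processor may run any algorithm for any number of steps before synchronizing [13, Corollary 3.2]. This freedom is meant to trade synchronizations for local computation. Mangasarian proves that it preserves convergence. We ask how much it can achieve.

To cover every possible local algorithm, we give each processor its whole *slice*, that is, the restriction of $f$ to its block. We place no limit on computation, memory or message length. We also permit exact searches over affine hulls of bounded dimension, and count only the number $T$ of synchronization rounds. The partition is fixed, and two of its blocks are assumed to have dimension at least a polynomial in $T$ (or $\kappa$) and the dimension of these hulls. Up to constant factors, our results are as follows.

| Functions and goal | Rounds necessary (this paper) | Rounds sufficient |
|---|---|---|
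| Convex, $\nu$-Hölder gradient; error $\varepsilon$ | $\varepsilon^{-2/(1+3\nu)}$ | the same, by [16] |
| Convex, smooth, quadratic growth, unknown block metric; error divided by 6 | $\kappa/\log^3\kappa$ | $k\kappa$, by PGD |
| Strongly convex, smooth, unknown block metric; error divided by 6 | $\kappa^{3/4}/\log^2\kappa$ | $k\kappa$, by PGD |
| Nonconvex, Lipschitz gradient; gradient norm $\varepsilon$ | $\varepsilon^{-2}$ | the same, by gradient descent |

The second row is our main result. Block minimization is unaffected by linear changes of variables within the blocks, so PGD converges as though the best block diagonal preconditioner had been supplied. For quadratics, preconditioned conjugate gradients combine this property with a square root rate. Accelerated forms of alternating minimization exist for general convex functions [7, 11], but their guarantees refer to a norm supplied to the algorithm. We show that this dependence cannot be removed.

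The closest earlier lower bound is that of Chen, Luo and Zhang [5], for smooth convex problems partitioned by variables. It has the order of our first row with $\nu=1$, but applies to a restricted family of algorithms. Arjevani and Shamir [1] treat sums whose terms are held by different processors. There, local work reduces the number of rounds for nonsmooth problems from order $\varepsilon^{-2}$ to $\varepsilon^{-1}$. Our case $\nu=0$ shows that distributing the variables allows no such reduction.

The lower bounds for unrestricted algorithms in [4, 6, 15, 18, 19] concern derivative or proximal oracles, which are evaluated at finitely many points. A different obstruction to acceleration, for Bregman gradient methods, is given in [8].

The usual hard functions conceal a sequence of random directions, which a small number of queries will miss. A slice, however, contains points far out along every direction of its block, and so exposes them. Our main device is to place the directions on a hidden path in a large tree. Each level of the function contains a term that is symmetric in all descendants of the current node and dominates every later level. This term can be lowered only by moving the *other* block. Consequently a round reveals just one more step of the path.

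We combine this device with Nemirovski's staircase function [15], the local smoothing of [12], and the simulation argument used in [18, 19].

Section 2 defines the model and gives the upper bounds. Section 3 constructs the tree and proves the lemmas that conceal the path. Section 4 contains four synchronization lower bound theorems (SLBT1 to SLBT4), one for each row of the table. Section 5 records what remains open.

Our notation is as follows. The subspace of vectors vanishing outside block $\ell$ is $X^\ell$. The two norm is $\|\cdot\|$. For a positive definite matrix $M$, we write $\|x\|_M^2=x^TMx$, and $\mathrm{dist}_M$ is the corresponding distance. The infimum of $f$ is $f^*$, and the starting point is $x_0=0$. Inequalities for Hessians of functions with locally Lipschitz gradient are understood almost everywhere. The letter $C$ denotes a sufficiently large absolute constant, which may change from one occurrence to the next.

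## 2 Slice Methods and Upper Bounds

**Definition 2.1 Slice method** *A slice method with $T\ge1$ rounds and width $N\ge1$ proceeds as follows. In round $i$ it chooses a subspace $E_i\subset R^n$ of dimension at most $N$. It is then told $f$ and $\nabla f$ at every point of*

$$(X^1+E_i)\cup\dots\cup(X^k+E_i).$$

*After $T$ rounds it returns a point $\hat x$. Each choice may be any measurable function of the earlier answers and of a random seed.*

**Example 2.1 Slice methods**

(i) **PGD** with arbitrary local algorithms is obtained from $E=\mathrm{span}\{x\}$, where $x$ is the current point.

(ii) **Affine hull synchronization** [13, Section 4] is obtained by letting $E$ be spanned by the points concerned, which may include earlier iterates. One round reveals the hull and all slices through its best point.

(iii) **Parallel variable distribution** [9] lets each processor also move the other blocks along one direction each. It suffices to include these directions in $E$.

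(iv) **Alternating minimization** with any extrapolation rule, and every gradient method, are slice methods.

The following classes are invariant under linear changes of variables within the blocks.

**Definition 2.2 Unknown block metric** *The class $\mathcal Q(\kappa)$ consists of the differentiable convex functions $f$ with nonempty solution set $X^*$ for which some block diagonal positive definite $M$ satisfies, for all $x,y$,*

$$f(y)\le f(x)+\nabla f(x)^T(y-x)+\frac\kappa2\|y-x\|_M^2,\qquad f(x)-f^*\ge\frac12\mathrm{dist}_M(x,X^*)^2. \tag{2}$$

*The subclass $\mathcal S(\kappa)$ requires in addition that $f-\frac12\|\cdot\|_M^2$ be convex. A method may know $\kappa$, but it is not given $M$.*

The next bounds are standard in substance; see for example [2].

**Theorem 2.1 Upper bounds for PGD** *Suppose each processor obtains at least half of the largest decrease possible in its slice.*

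(i) *If $f\in\mathcal Q(\kappa)$ and $x_{i+1}$ is the average or the best of the $k$ points, then*

$$f(x_T)-f^*\le\Big(1-\frac1{8k\kappa}\Big)^T(f(0)-f^*).$$

(ii) *If $f$ is bounded below, $\nabla f$ is $K$-Lipschitz and $x_{i+1}$ is the best of the $k$ points, then*

$$\min_{i<T}\|\nabla f(x_i)\|^2\le\frac{4kK(f(0)-f^*)}T.$$

**Proof** (i) Let $M_\ell$ be the blocks of $M$. By (2), processor $\ell$ decreases $f$ by at least $\|\nabla_\ell f(x_i)\|^2_{M_\ell^{-1}}/(4\kappa)$. Either synchronization retains at least the mean of these decreases, so

$$f(x_i)-f(x_{i+1})\ge\frac{\|\nabla f(x_i)\|_{M^{-1}}^2}{4k\kappa}. \tag{3}$$

Convexity gives $f(x)-f^*\le\|\nabla f(x)\|_{M^{-1}}\mathrm{dist}_M(x,X^*)$. Together with (2), this yields $\|\nabla f(x)\|^2_{M^{-1}}\ge(f(x)-f^*)/2$, and (i) follows.

(ii) For the best point, (3) holds without convexity, with $M=I$ and $\kappa=K$. Sum it over $i$. □

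If $M$ is given, the restarted accelerated gradient method divides the error by a constant in $O(\sqrt\kappa)$ rounds [14].

For a quadratic in $\mathcal S(\kappa)$ the metric need not be given. One round reveals the block diagonal part $D$ of the Hessian, and $D/\kappa\preceq\nabla^2f\preceq kD$. Conjugate gradients preconditioned by $D$ therefore need only $O(\sqrt{k\kappa})$ rounds. The hard functions for these classes must consequently be nonquadratic.

## 3 Concealment Lemmas

Fix a width $N$ and an integer $h\ge2$, and put

$$\eta=\frac1{1000h^2},\qquad \delta=\frac1{4h},\qquad \rho=C_0\sqrt h .$$

Here $C_0\ge21$ is an absolute constant, specified in the proof of Theorem 4.4. Let $q$ be the least prime with

$$q-1\ge 48h^2N\rho^2/\eta^2, \tag{4}$$

and set $m=q(q-1)$ and $\theta=h/(q-1)$. Then $m\le CN^2h^{14}$ and $h\theta\le1/h$.

Our functions depend on $z=(u,v)\in R^m\times R^m$, where $u$ consists of $m$ variables of one block and $v$ of $m$ variables of another. They are extended to $R^n$ by adding a fixed function of the remaining variables. This function is zero except in Theorem 4.3.

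We use the polynomial set system of Nisan and Wigderson [17]. A *word* is a sequence $\sigma=(\sigma_1,\dots,\sigma_t)$, $1\le t\le h$, of nonzero elements of the field $F_q$. Index the coordinates of $R^m$ by $(F_q\setminus\{0\})\times F_q$. Let $w_\sigma$ be the indicator vector of

$$\{(\xi,\ \sigma_1\xi+\dots+\sigma_t\xi^t):\ \xi\ne0\},$$

scaled to unit length. Distinct words give distinct polynomials of degree at most $h$. Hence the word vectors are nonnegative and

$$0\le w_\sigma^Tw_{\sigma'}\le\theta\qquad(\sigma\ne\sigma'). \tag{5}$$

**Lemma 3.1 Counting** *If $V\subset R^m$ is a subspace of dimension at most $N'$ and $\tau^2\ge2N'\theta$, then at most $2N'/\tau^2$ word vectors have a projection on $V$ longer than $\tau$.*

**Proof** Suppose there are $P$ such vectors. By (5), their Gram matrix has norm at most $1+P\theta$. Summing their squared projections gives $P\tau^2\le N'(1+P\theta)\le N'+P\tau^2/2$. □

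Let $\omega$ be a word of length $h$, which is the hidden path. Define

$$a_t=w_{(\omega_1,\dots,\omega_t)},\qquad D_t=\{w_\sigma:\ \sigma\text{ begins with }\omega_1,\dots,\omega_t\},\qquad A=[a_1,\dots,a_h].$$

The sets $D_t$ decrease with $t$, and $a_j\in D_t$ for $j\ge t$. By (5), $\|A\|^2\le2$.

**Definition 3.1 Blind vector** *A vector $v\in R^m$ is $(t,\tau)$-blind if $|d^Tv|\le\tau$ for all $d\in D_t$, and the restriction of $v$ to the support of $a_j$ has norm at most $\tau$ for all $j\ge t$. It is $t$-blind if it is $(t,\eta)$-blind.*

A perturbation of norm $r$ increases the tolerance $\tau$ by at most $r$.

**Lemma 3.2 Concealment** *Let $b\ge1$ be an integer with $Tb\le h-1$. Suppose that for all $\omega$ and $t\le h$ we have differentiable functions $f_\omega$ and $f_{\omega,t}$ such that:*

(a) *$f_{\omega,t}$ depends only on the letters $\omega_j$ with $j<t+b$;*

(b) *$f_\omega(z)=f_{\omega,t}(z)$ whenever $\|z\|>\rho$, or $u$ is $t$-blind, or $v$ is $t$-blind.*

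*Then for every slice method with $T$ rounds and width $N$ there is an $\omega$ for which, with probability at least $1/2$, the output $\hat z=(\hat u,\hat v)$ on $f_\omega$ satisfies*

$$\|\hat z\|>\rho\quad\text{or}\quad\hat v\text{ is }h\text{-blind}. \tag{6}$$

**Proof** Fix the seed and draw $\omega$ uniformly. Put $t_i=1+(i-1)b$, and consider the auxiliary run in which round $i$ is answered from $f_{\omega,t_i}$.

Let $V_i\subset R^m$ be spanned by the $u$-parts and $v$-parts of the vectors in $E_i$. Let $V_{T+1}$ be spanned by the two parts of the output. Then $\dim V_i\le2N$, and by (a), $V_i$ depends only on the letters preceding $\omega_{t_i}$. A slice frees only one block, so every point revealed in round $i$ has $u\in V_i$ or $v\in V_i$.

Put $\tau=\eta/(2\rho)$, so that $(q-1)\tau^2\ge12h^2N$ by (4). Call $V_i$ *good* if all its unit vectors are $(t_i,\tau)$-blind. Condition on the letters preceding $\omega_{t_i}$. There are two ways in which $V_i$ can fail to be good.

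First, $D_{t_i}$ may contain a vector whose projection on $V_i$ is longer than $\tau$. By Lemma 3.1 there are at most $4N/\tau^2$ such word vectors. Each belongs to $D_{t_i}$ with probability at most $1/(q-1)$.

Second, a unit vector of $V_i$ may have norm greater than $\tau$ on the support of some $a_j$, $j\ge t_i$. The diagonal entries of the orthogonal projector on $V_i$ then sum to more than $\tau^2$ over that support. These entries total at most $2N$. Any given coordinate lies in the support with probability at most $1/(q-1)$, because for $\xi\ne0$ the value of the polynomial is injective in $\omega_{t_i}$. By Markov's inequality, this failure has probability at most $2N/((q-1)\tau^2)$ for each $j$.

Thus $V_i$ fails with probability at most $(4+2h)N/((q-1)\tau^2)\le1/(2h)$. With probability at least $1/2$, all of $V_1,\dots,V_{T+1}$ are good.

On that event, every point revealed in round $i$ either has norm greater than $\rho$ or has a $(t_i,\eta/2)$-blind part. By (b), $f_\omega$ and $f_{\omega,t_i}$ agree near that point. By induction, the true run coincides with the auxiliary run. Its output satisfies (6), since $V_{T+1}$ is good and $t_{T+1}\le h$. Averaging over the seed gives the required $\omega$. □

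We now give the basic convex construction. The *pieces of level $t$* are the affine functions

$$\varphi_{t,d}(u,v)=-a_t^Tv-d^Tu-\frac{t+\|d\|/2}{h},\qquad\varphi'_{t,d}(u,v)=\varphi_{t,d}(v,u),\qquad d\in D_t\cup\{0\}. \tag{7}$$

They depend only on $\omega_1,\dots,\omega_t$, and their gradients have norm at most $\sqrt2$.

**Lemma 3.3 Covering** *If $u$ or $v$ is $(t,\frac1{8h})$-blind, then every piece of level $j>t$ lies at least $\delta$ below some piece of level $t$ at $(u,v)$.*

**Proof** By symmetry assume that $v$ is blind, and let $d\in D_j\cup\{0\}$. Then $d\in D_t\cup\{0\}$ and $a_j\in D_t$. Each of $a_t^Tv$, $a_j^Tv$ and $d^Tv$ is at most $1/(8h)$ in absolute value. Hence

$$\varphi_{j,d}-\varphi_{t,d}\le\frac1{4h}-\frac1h,\qquad\varphi'_{j,d}-\varphi_{t,a_j}\le\frac1{4h}+\frac1{2h}-\frac1h=-\delta.\qquad\square$$

Let $\Pi$ be the maximum of all the pieces. For $c\in[0,3]^h$ write $z(c)=(Ac,Ac)$, and let $z^\circ=z(3,\dots,3)$. From (5) and the nonnegativity of the word vectors,

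$$\|z(c)\|\le6\sqrt h,\qquad\Pi(z(c))\ge-7,\qquad\Pi(z^\circ)\le-3,\qquad\Pi(z)\le\sqrt2\|z\|-\frac1h. \tag{8}$$

The second inequality uses only the piece $\varphi_{h,0}$. The same piece gives

$$\Pi(u,v)\ge-1-\eta\qquad\text{if }v\text{ is }h\text{-blind}. \tag{9}$$

The remaining three lemmas are needed only for the unknown metric. The first smooths $\Pi$ without reference to any metric. It uses the sparse Tsallis smoothing of a maximum; see [3].

**Lemma 3.4 Smoothing** *There is a convex, $\sqrt2$-Lipschitz function $F\in C^2$ with $|F-\Pi|\le\delta$ and the following properties.*

(i) *If $u$ or $v$ is $t$-blind, then $F(z)=F_t(z)$, where $F_t$ is constructed in the same way from the pieces of level at most $t$.*

(ii) *Let $Q$ be positive definite and $M=\mathrm{diag}(Q^{-1},Q^{-1})$. Then*

$$\nabla^2F(z)\preceq Ch\log h\,\Big(\max_\sigma w_\sigma^TQw_\sigma\Big)M\qquad(\|z\|\le\rho).$$

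**Proof** Enumerate the pieces as $\varphi_i$. Put $P=2h(1+32\rho^2h^2)$ and $p=3+\log P$, so that $p\le C\log h$. Define

$$F(z)=\min_{\tau\in R}\Big\{\tau+\frac\delta p\sum_i\Big(\frac{(\varphi_i(z)-\tau)_+}\delta\Big)^p\Big\}.$$

The expression in braces is jointly convex, so $F$ is convex. The minimizing $\tau$ is the unique number for which the weights

$$\pi_i=\big((\varphi_i-\tau)_+/\delta\big)^{p-1}$$

sum to one. Thus $\Pi-\delta\le\tau<\Pi$ and $|F-\Pi|\le\delta$. Deleting pieces that lie at least $\delta$ below $\Pi$ changes neither $\tau$ nor $F$. Lemma 3.3 now gives (i).

By the implicit function theorem, $F\in C^2$ and $\nabla F=\sum_i\pi_i\nabla\varphi_i$. Minimizing over $\tau$ can only decrease the Hessian, so

$$\nabla^2F\preceq\frac{p-1}\delta\sum_i\pi_i^{(p-2)/(p-1)}\nabla\varphi_i\nabla\varphi_i^T. \tag{10}$$

If $\varphi_{t,d}$ has positive weight and $d\ne0$, then $\varphi_{t,d}>\varphi_{t,0}-\delta$, that is, $-d^Tu>\delta$. For $\|u\|\le\rho$, Lemma 3.1 with $N'=1$ and tolerance $\delta/\rho$ shows that at most $32\rho^2h^2$ word vectors satisfy this. The same holds for the pieces $\varphi'_{t,d}$.

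Hence at most $P$ weights are positive. Hölder's inequality gives

$$\sum_i\pi_i^{(p-2)/(p-1)}\le P^{1/(p-1)}\le3.$$

Finally, $\nabla\varphi_i\nabla\varphi_i^T\preceq\|\nabla\varphi_i\|^2_{M^{-1}}M\preceq2(\max_\sigma w_\sigma^TQw_\sigma)M$. Substitution in (10) proves (ii). □

We shall confine the level sets to a neighborhood of the points $z(c)$. A penalty on the Euclidean distance would expose the hidden columns of $A$. We use instead a relative of the Fischer–Burmeister function [10]:

$$\psi(\alpha,\alpha')=\Big(\sqrt{\alpha^2+\alpha'^2}-\frac{\alpha+\alpha'}2\Big)^2,\qquad J(z,c)=\sum_{i=1}^m\psi\big(u_i-(Ac)_i,\ v_i-(Ac)_i\big).$$

**Lemma 3.5 Confinement** *As a function of $z-z(c)$, $J$ is continuously differentiable, has Hessian between $I/100$ and $10I$, and satisfies*

$$\tfrac1{12}\|z-z(c)\|^2\le J(z,c)\le3\|z-z(c)\|^2.$$

*If $u$ or $v$ is $t$-blind and $c\in[0,3]^h$, then*

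$$\frac{\partial J}{\partial c_j}\ge\frac{c_j}{50}-15\eta\qquad(j\ge t). \tag{11}$$

**Proof** Write $\psi=\mu^2$, where $\mu=r-(\alpha+\alpha')/2$ and $r=\sqrt{\alpha^2+\alpha'^2}$. We have $|\mu/r-1|\le2^{-1/2}$, which gives the bounds on $J$.

Away from the origin, $\nabla^2\psi=2\nabla\mu\nabla\mu^T+2\mu\nabla^2r$ is positive semidefinite. Its trace is at most $10$ and its determinant is $4(\mu/r)^3\ge1/10$. Its eigenvalues therefore lie in $[1/100,10]$. Also, $\nabla\psi$ is continuous at the origin.

Let $\dot\psi$ be the sum of the two partial derivatives of $\psi$. If $\alpha'\le0$, then $\alpha+\alpha'\le r$, and hence $\dot\psi\le0$. Since $\dot\psi$ is $15$-Lipschitz, $\dot\psi(\alpha,\alpha')\le15|\alpha'|$ everywhere. The lower Hessian bound now gives

$$\dot\psi(\alpha-\lambda,\alpha'-\lambda)\le15|\alpha'|-\lambda/50\qquad(\lambda\ge0).$$

By symmetry suppose that $v$ is blind. Since $a_j\ge0$ and $Ac\ge0$,

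$$\frac{\partial J}{\partial c_j}\ge\frac{a_j^TAc}{50}-15\sum_i(a_j)_i|v_i|\ge\frac{c_j}{50}-15\eta.\qquad\square$$

**Lemma 3.6 Outer wall** *Let $s\ge1$. Let $g$ be convex with locally Lipschitz gradient, and suppose that*

$$g(z)\le s(4\|z\|^2+3),\qquad\|\nabla g(z)\|\le s(10\|z\|+2).$$

*There is a convex $\bar g\ge g$ with locally Lipschitz gradient, whose value at $z$ is determined by $z$ and $g(z)$, such that:*

(i) *$\bar g(z)=W(z):=s(5\|z\|^2-400h)$ when $\|z\|\ge21\sqrt h$;*

(ii) *$\bar g(z)=g(z)$ when $\|z\|\le8\sqrt h$ and $g(z)\ge-8$;*

(iii) *$\nabla^2\bar g$ is a convex combination of $\nabla^2g$ and $10sI$, plus a positive semidefinite matrix of norm at most $Cs$.*

**Proof** Let $\chi(\lambda)=(\lambda+1)^2/4$ for $|\lambda|\le1$, and $\chi(\lambda)=\lambda_+$ otherwise. Put

$$\bar g=W+sh\,\chi\Big(\frac{g-W}{sh}\Big).$$

This expression is convex and nondecreasing in the pair $(g,W)$. It is at least $\max\{g,W\}$, with equality when $|g-W|\ge sh$. The bound on $g$ gives (i). Since $W\le-80sh$ for $\|z\|\le8\sqrt h$, we obtain (ii).

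The additional matrix in (iii) is $\chi''(\nabla g-\nabla W)(\nabla g-\nabla W)^T/(sh)$. It vanishes outside the ball of radius $21\sqrt h$. Inside that ball, $\|\nabla g-\nabla W\|^2\le Cs^2h$. □

## 4 Synchronization Lower Bound Theorems

Throughout this section an arbitrary slice method with $T$ rounds and width $N$ is fixed, and $\hat x$ is its output. Slice methods remain slice methods when $x$ and $f$ are multiplied by positive constants. We may therefore rescale the functions that we construct.

**Theorem 4.1 Convex synchronization lower bound theorem (SLBT1)** *Let $0\le\nu\le1$ and $L,R>0$. Suppose two blocks have dimension at least $CN^2(T+1)^{14}$. There is a convex $f\in C^1(R^n)$, with a minimizer of norm at most $R$ and with $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for all $x\neq y$, such that with probability at least $1/2$*

$$f(\hat x)-f^*\ge\frac{LR^{1+\nu}}{1600\,(T+1)^{(1+3\nu)/2}}.$$

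**Proof** Let $h=T+1$ and define

$$g(z)=\max\{\Pi(z),\ 3\|z\|-21\sqrt h\},\qquad f_\omega(z)=\min_{z'}\{g(z')+16h\|z'-z\|^2\}.$$

Define $g_t$ and $f_{\omega,t}$ in the same way from the pieces of level at most $t$.

Both $g$ and $g_t$ are convex and $3$-Lipschitz. Hence both minima are attained within distance $3/(32h)$ of $z$. By (8), $g$ and $g_t$ equal $3\|z\|-21\sqrt h$ when $\|z\|\ge14\sqrt h$. Since $\eta+3/(32h)\le1/(8h)$, Lemma 3.3 shows that the hypotheses of Lemma 3.2 hold with $b=1$.

The functions $f_\omega$ and $g$ have the same minimum and the same minimizers. The minimum is at most $g(z^\circ)\le-3$, so the minimizers have norm at most $7\sqrt h$. Moreover, $f_\omega\ge g-9/(64h)$. By (9), an output satisfying (6) has value at least $-2$, and hence error at least $1$.

The gradient of $f_\omega$ has norm at most $3$ and is $32h$-Lipschitz. Therefore

$$\|\nabla f_\omega(z)-\nabla f_\omega(z')\|\le\min\{6,\,32h\|z-z'\|\}\le32h^\nu\|z-z'\|^\nu.$$

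For $L=32h^\nu$ and $R=7\sqrt h$ we have $LR^{1+\nu}\le1600h^{(1+3\nu)/2}$. Rescaling completes the proof. □

The fast gradient method of [16] attains this order without any local work. We come now to the main theorem.

**Theorem 4.2 Unknown metric synchronization lower bound theorem (SLBT2)** *Let $\kappa\ge C$ and $T\le\kappa/(C\log^3\kappa)$. Suppose two blocks have dimension at least $CN^2\kappa^{14}$. There is an $f\in\mathcal Q(\kappa)$ such that with probability at least $1/2$*

$$f(\hat x)-f^*>\tfrac16\,(f(0)-f^*)>0. \tag{12}$$

**Proof** Let $h\ge128$ be a power of two, to be chosen at the end, and let $\beta=1/(24h)$. Put

$$\mathcal C=\{c:\ 3\ge c_1\ge\dots\ge c_h\ge0\},\qquad G(z)=\min_{c\in\mathcal C}\Big\{J(z,c)+\beta\sum_jc_j\Big\},\qquad e=F+G+2.$$

Let $g$ equal $0$ where $e\le0$, $e^2/2$ where $0\le e\le1$, and $e-\frac12$ where $e\ge1$.

The function $G$ is convex by joint convexity. It is also a minimum of functions with Hessian at most $10I$. Hence its gradient is $10$-Lipschitz. Since $0\le G\le3\|z\|^2$, we have $\nabla G(0)=0$ and $\|\nabla G\|^2\le20G$. Thus $g$ satisfies the hypotheses of Lemma 3.6 with $s=1$. We take $f_\omega=\bar g$.

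*Concealment.* Suppose $u$ or $v$ is $t$-blind. By (11) and $\beta\ge15\eta$, the expression minimized in $G$ is nondecreasing on $[0,3]^h$ in each $c_j$ with $j\ge t$. Setting these coefficients to zero keeps $c$ in $\mathcal C$. We may therefore impose $c_j=0$ for $j\ge t$ without changing $G(z)$.

Define $f_{\omega,t}$ with this restriction and with $F_t$ in place of $F$. By Lemmas 3.4(i) and 3.6(i), Lemma 3.2 applies with $b=1$.

*Values.* Let $r$ be the Euclidean distance from $z$ to $\{z(c):c\in\mathcal C\}$. By (8) and Lemma 3.5, $F\ge-8-\sqrt2r$ and $G\ge r^2/12$. Consequently

$$e\ge r^2/24-18. \tag{13}$$

Also $e(z^\circ)\le-3+\delta+\frac18+2\le-\frac12$. If $e(z)\le0$, then $\|z\|\le6\sqrt h+21\le8\sqrt h$. By Lemma 3.6(ii), $f_\omega$ has minimum zero and solution set $Z^*=\{e\le0\}$.

We have $e(0)\le2$, so $f_\omega(0)\le3/2$. At every point satisfying (6), inequality (9) or Lemma 3.6(i) gives $f_\omega\ge\frac12(\frac34)^2=\frac9{32}$. The origin is such a point. Thus (6) implies (12).

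*The metric.* We use the dyadic decomposition familiar from the Rademacher–Menshov inequality. For each of the $2h-1$ dyadic intervals $S\subset\{1,\dots,h\}$, let $a_S=\sum_{j\in S}a_j$. Put

$$Q=I+\sum_Sa_Sa_S^T,\qquad M=\mathrm{diag}(Q^{-1},Q^{-1}).$$

We claim that

$$M\preceq I\preceq5hM,\qquad w_\sigma^TQw_\sigma\le C\log h,\qquad\|z(c)\|_M^2\le C\log h\quad(c\in\mathcal C). \tag{14}$$

The intervals of length $2^l$ are disjoint, so they contribute a matrix of norm at most $2^l\|A\|^2$ to $Q$. Summing over $l$ gives the first claim.

For the second, (5) gives $w_\sigma^Ta_S\le h\theta\le1/h$, unless $w_\sigma=a_j$ for some $j\in S$. There are at most $1+\log_2h$ exceptional intervals, and on each the inner product is at most $2$.

For the third, any vector $\sum_S\lambda_Sa_S$ has squared $Q^{-1}$-norm at most $\sum_S\lambda_S^2$. Each $a_1+\dots+a_t$ is a sum of at most $1+\log_2h$ of the $a_S$. For $c\in\mathcal C$, the vector $Ac$ is a convex combination of zero and the vectors $3(a_1+\dots+a_t)$. This proves (14).

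*Smoothness.* Where $e\le1$, inequality (13) bounds $r$ by an absolute constant. It therefore also bounds $G=e-2-F$ and $\|\nabla e\|$. Hence $\nabla^2g\preceq\nabla^2F+CI$ everywhere. By Lemmas 3.4(ii) and 3.6 and by (14),

$$\nabla^2f_\omega\preceq Ch\log^2h\;M\qquad\text{on }R^{2m}. \tag{15}$$

*Growth.* Suppose $e=e(z)>0$, and let $\lambda=e/(e+\frac12)$. By convexity, $z+\lambda(z^\circ-z)\in Z^*$. By (13) and (14), $\|z-z^\circ\|_M^2\le C(e+\log h)$. Since $\lambda\le\min\{2e,1\}$,

$$\mathrm{dist}_M(z,Z^*)^2\le C\log h\,\min\{e^2,e\}\le C\log h\;f_\omega(z). \tag{16}$$

Extend $M$ by the identity on the unused variables, and divide it by $C\log h$. Then (15) and (16) show that $f_\omega\in\mathcal Q(Ch\log^3h)$. Take the largest power of two $h$ for which this parameter is at most $\kappa$. The hypotheses ensure that $128\le h\le\kappa$ and $T\le h-1$. □

Theorems 2.1 and 4.2 determine the number of rounds needed on $\mathcal Q(\kappa)$ to divide the error by six, up to a factor $O(k\log^3\kappa)$.

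The function just constructed is not strongly convex. We can make it so by adding a quadratic in $c$. This lets a few more coefficients become positive in each round and gives a weaker exponent.

**Theorem 4.3 Strongly convex synchronization lower bound theorem (SLBT3)** *Let $\kappa\ge C$ and $T\le\kappa^{3/4}/(C\log^2\kappa)$. Suppose two blocks have dimension at least $CN^2\kappa^{14}$. There is an $f\in\mathcal S(\kappa)$ for which (12) holds with probability at least $1/2$.*

**Proof** Let $h\ge128$, $s=h^{1/3}$ and $\beta=1/(24h)$. Define the symmetric matrix $B$ and the function $G$ by

$$c^TBc=s\sum_{j<h}(c_j-c_{j+1})^2+\beta\|c\|^2,\qquad G(z)=\min_{c\in[0,3]^h}\Big\{sJ(z,c)+c^TBc+\beta\sum_jc_j\Big\}.$$

As before, $G$ is convex, its gradient is $10s$-Lipschitz, and $0\le G\le3s\|z\|^2$. Apply Lemma 3.6 to $g=F+G$, and take $f_\omega=\bar g$. Extend it to $R^n$ by adding half the squared norm of the remaining variables.

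*Concealment.* Suppose $u$ or $v$ is $t$-blind, and let $c$ attain the minimum in $G$. Put $\bar c_j=\max_{i\ge j}c_i$ and $\bar c_0=3$.

If $j\ge t$ and $c_j>0$, then the derivative of the minimized expression with respect to $c_j$ is nonpositive. Both $c_j$ and its neighbors are at most $\bar c_{j-1}$. By (11) and $15s\eta\le\beta/2$,

$$\Big(4+\frac1{50}\Big)c_j\le4\bar c_{j-1}-\frac\beta{2s}.$$

It follows that $\bar c_j\le\frac{200}{201}\bar c_{j-1}$ for $j\ge t$, and that $c_j=0$ once $\bar c_{j-1}\le\beta/(8s)$. Therefore $c_j=0$ for $j\ge t+b$, where

$$b=\lceil201\log(24s/\beta)\rceil\le C\log h.$$

Define $f_{\omega,t}$ with this restriction on $c$ and with $F_t$ in place of $F$. Lemma 3.2 then applies with this $b$.

*Values.* We have $G(z^\circ)\le12\beta h=\frac12$. By (8) and Lemma 3.6(ii), $f_\omega(0)\le0$ and $f^*\le f_\omega(z^\circ)\le-2$. At points satisfying (6), including the origin, $f_\omega\ge-\frac54$. The error at such a point is therefore at least $\frac38$ of the initial error, which is positive.

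*The metric.* Put $Q=I/s+AB^{-1}A^T$ and $M=\mathrm{diag}(Q^{-1},Q^{-1})$. Then $M\preceq sI$ and $I\preceq49hM$. Also,

$$\|u\|^2_{Q^{-1}}=\min_{c\in R^h}\{s\|u-Ac\|^2+c^TBc\}.$$

Together with Lemma 3.5, this identity shows that $sJ(z,c)+c^TBc-\|z\|_M^2/200$ is jointly convex. Hence $\nabla^2G\succeq M/100$. Lemma 3.6(iii) gives $\nabla^2f_\omega\succeq M/100$.

For the upper bound, compare $c_j^2$ with the least of the numbers $c_i^2$ and telescope. For every $c\in R^h$,

$$c_j^2\le\frac{\|c\|^2}h+2\|c\|\Big(\sum_{i<h}(c_i-c_{i+1})^2\Big)^{1/2}\le\Big(\frac1{\beta h}+\frac1{\sqrt{s\beta}}\Big)c^TBc.$$

Thus $(B^{-1})_{jj}\le Ch^{1/3}$. By (5), $A^Tw_\sigma$ lies within $\theta\sqrt h$ of zero or of a coordinate vector. Since $\|B^{-1}\|\le24h$, it follows that $w_\sigma^TQw_\sigma\le Ch^{1/3}$. Lemmas 3.4(ii) and 3.6 now give

$$\nabla^2f_\omega\preceq Ch^{4/3}\log h\;M+CsI\preceq Ch^{4/3}\log h\;M.$$

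Using $M/100$, extended by the identity, we obtain $f_\omega\in\mathcal S(Ch^{4/3}\log h)$. Take the largest $h$ for which this parameter is at most $\kappa$. Then $h\ge(\kappa/\log\kappa)^{3/4}/C$, and the hypotheses ensure that $Tb\le h-1$. □

We turn finally to nonconvex $f$. Here a slice method can even find a global minimizer of every slice. The covering pieces are no longer needed: we adapt the chain of Carmon, Duchi, Hinder and Sidford [4] so that each link must be switched on by both blocks.

**Theorem 4.4 Nonconvex synchronization lower bound theorem (SLBT4)** *Let $K,\Delta>0$. Suppose two blocks have dimension at least $CN^2(T+1)^{14}$. There is an $f$ with $K$-Lipschitz gradient and $f(0)-f^*\le\Delta$ such that with probability at least $1/2$*

$$\|\nabla f(\hat x)\|^2\ge\frac{K\Delta}{C(T+1)}.$$

**Proof** Let $h=T+1$. Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put $\alpha_t=a_t^Tu$, $\alpha_t'=a_t^Tv$ and $\alpha_0=\alpha_0'=1$. Define

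$$H(z)=\sum_{t=1}^h\Gamma(\alpha_{t-1})\Gamma(\alpha'_{t-1})\,(4+\arctan\alpha_t+\arctan\alpha_t'),$$

$$f_\omega(z)=\frac{\|z\|^2}8-\big(1-\Gamma(\|z\|/\rho)\big)H(z).$$

Each summand of $H$ has bounded first and second derivatives in the variables $\alpha_t,\alpha'_t$, and each variable occurs in at most two summands. Since $\|A\|^2\le2$, there is an absolute constant $C_1$ such that

$$0\le H\le8h,\qquad\|\nabla H\|\le C_1\sqrt h,\qquad\|\nabla^2H\|\le C_1.$$

We fix $C_0=\max\{21,8(C_1+1)\}$. The product rule gives $\|\nabla^2f_\omega\|\le C$, and $f_\omega(0)-f^*\le8h$.

If $u$ or $v$ is $t$-blind, all summands after the $t$-th vanish. If $\|z\|>\rho$, then $f_\omega=\|z\|^2/8$. Lemma 3.2 therefore applies with $b=1$, where $f_{\omega,t}$ keeps only the first $t$ summands.

It remains to bound the gradient at a point satisfying (6). If $\|z\|\ge\rho/2$, the radial derivative of $f_\omega$ is at least $\rho/8-C_1\sqrt h\ge1$.

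Otherwise $v$ is $h$-blind, and there is a first $t$ with $\min\{\alpha_t,\alpha_t'\}<1$. By symmetry suppose $\alpha_t<1$. The function $H$ is nondecreasing in each $\alpha_j$, and $a_j^Ta_t\ge0$. Hence the derivative of $f_\omega$ along $(a_t,0)$ is at most

$$\frac{\alpha_t}4-\frac1{1+\alpha_t^2}\le-\frac14.$$

In both cases $\|\nabla f_\omega\|\ge1/4$. Rescaling completes the proof. □

By Theorem 2.1(ii), synchronization at the best point is optimal for this problem up to a factor $O(k)$.

## 5 Conclusion

For a fixed partition with two sufficiently large blocks, unlimited local work does not improve the worst-case order of the number of synchronizations. This holds for convex functions with Hölder gradient and for nonconvex functions with Lipschitz gradient. Local work does remove the need to know a good block metric. On $\mathcal Q(\kappa)$, where that metric is unknown, Mangasarian's averaging rule is already optimal for fixed $k$ up to logarithms.

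These are worst-case statements, and they do not conflict with the speedups measured in [13]. They do not cover partitions that change between rounds. Theorems 4.2 and 4.3 concern a constant reduction of the error, and we have not proved the additional factor $\log(1/\varepsilon)$ that appears in the upper bound. Also open are the exact dependence on $k$ and the exact exponent for $\mathcal S(\kappa)$, which our results place between $3/4$ and $1$.
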